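# A Randomized Approximation Scheme for Multiple Knapsack with Assignment Restrictions, with Overflow $(7/10+\varepsilon)$ Times the Largest Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Multiple Knapsack with Assignment Restrictions* (MKAR) problem, every item has a size, a profit and a set of admissible bins, and we seek a most profitable packing. The problem is APX-hard. On the other hand, the rounding of Shmoys and Tardos attains the optimal profit if the bins may overflow by $C$, the largest capacity. We show that a substantially smaller overflow already removes the APX-hardness.

Our main result is a randomized algorithm that, for every fixed $\varepsilon>0$, runs in polynomial time, overfills each bin by at most $(7/10+\varepsilon)C$, and has expected profit at least $1-\varepsilon$ times the optimum for the original capacities. For bins of equal capacity, the augmentation factor thus drops from $2$ to $17/10+\varepsilon$, at an arbitrarily small loss of profit. For instances with two distinct item sizes, overflow $(1/2+\varepsilon)C$ suffices, and the constant $1/2$ is best possible unless NP = RP.

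## 1 Introduction

Beniaminy's thesis [4] on generalized assignment problems contains two results on MKAR that lie at opposite ends of a scale. If capacities must be respected, then a constant fraction of the profit is lost, unless P = NP. This holds even with unit profits and equal capacities. If each bin may take one extra item, then no profit is lost, but the load of a bin may double.

We ask how much extra capacity is needed for the loss to become arbitrarily small. The following definition makes the question precise.

**Definition 1.1** *Let $C$ be the largest bin capacity, and let opt be the maximum profit of an assignment that respects the capacities. A* **$(\rho,a)$-approximation algorithm** *is a polynomial-time algorithm that returns an assignment of profit at least $\rho\cdot opt$ in which no bin exceeds its capacity by more than $aC$. A randomized algorithm must always meet the bound on the loads, and must meet the bound on the profit in expectation.*

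We look for a constant $a<1$, independent of $\varepsilon$, such that a $(1-\varepsilon,a)$-approximation algorithm exists for every $\varepsilon>0$.

Section 2 states the problems, the earlier results and our own. Section 3 gives a local search algorithm for instances without small items. Section 4 reduces arbitrary instances to that case, which proves the main result. Section 5 shows that our bound for two item sizes is tight.

## 2 Problems Considered

### 2.1 Multiple Knapsack with Assignment Restrictions (MKAR)

**Multiple Knapsack with Assignment Restrictions (MKAR):**

*Instance:* A set $I$ of $n$ items with sizes $\ell(i)$ and profits $p(i)$, a set $J$ of $m$ bins with capacities $c(j)$, and a set of admissible bins for each item.

*Objective:* Assign a subset of the items to admissible bins, within the capacities, so as to maximize the total profit.

All numbers are positive rationals. We may assume that every item has an admissible bin, and that it fits by itself in each of its admissible bins. An *assignment* always places an item in at most one bin, and only in an admissible one. The *load* of a bin is the total size assigned to it. For a function $f$ and a set or multiset $S$, we write $f(S)$ for the sum of $f$ over $S$.

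### 2.2 Related problems

In **Fixed-Profit GAP** the size of an item may depend on the bin. In the **Generalized Assignment Problem** (GAP) its profit may depend on the bin as well.

In **Restricted Assignment** the items are jobs and the bins are machines. All jobs must be assigned, and the largest load (the makespan) is minimized. MKAR with equal capacities is the version in which the makespan is given and jobs may be rejected. **Graph Balancing** is the case of at most two admissible machines per job.

### 2.3 Previous work

MKAR was studied by Dawande et al. [7]. Beniaminy [4] gave a $(1-1/e)$-approximation algorithm for Fixed-Profit GAP, and Feige and Vondrák [9] improved this ratio by a small constant for all of GAP. Without assignment restrictions, Chekuri and Khanna [5] gave a PTAS.

With overflow, the standard tool is the following theorem, which builds on Lenstra, Shmoys and Tardos [14]. We state it in maximization form (see [5]).

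**Theorem 2.1 ([16])** *Given a fractional assignment, one can compute in polynomial time an integral assignment of at least the same profit, in which the load of each bin exceeds its fractional load by at most the size of one item fractionally assigned to it.*

This yields a $(1,1)$-approximation algorithm. Davies, Guruswami and Ren [6] recently studied the range between no overflow and doubling. For unrelated machines with optimal makespan $T$, they schedule a $0.6533$ fraction of the jobs within makespan $3T/2$. When no job may be rejected, [1] gives conditional hardness of every constant ratio below $2$ on unrelated machines.

For Restricted Assignment, Svensson [17] showed that the configuration LP has integrality gap below $2$. Jansen and Rohwedder [11] obtained ratio $11/6+\varepsilon$ in quasi-polynomial time. Polynomial-time algorithms achieve $7/4$ for Graph Balancing [8] and $7/4+\varepsilon$ for two job sizes [3]. These algorithms reject nothing, but they do not address the choice of a profitable subset when not all jobs fit. We know of no published approximation scheme for MKAR with overflow bounded away from $C$, even for equal capacities.

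### 2.4 This work: New results for MKAR

Our main result (Theorem 4.1) is a randomized $(1-\varepsilon,\,7/10+\varepsilon)$-approximation algorithm for MKAR, for every fixed $\varepsilon>0$. Profits, sizes and assignment restrictions are arbitrary. The capacities may differ, but the overflow is measured against the largest one. For two item sizes we replace $7/10$ by $1/2$, which is optimal unless NP = RP (Corollary 5.2).

For Restricted Assignment with a feasible target makespan $T$, this gives makespan $(17/10+\varepsilon)T$, or $(3/2+\varepsilon)T$ for two job sizes, while rejecting an expected $\varepsilon$ fraction of the job weight (Corollary 4.4).

The algorithm is a local search with exchanges of constant size, and it does not use the configuration LP. In the analysis we move items towards an optimal solution for a constant number of parallel rounds. A counting argument shows that some missing item gets packed, and this event depends on only a constant number of earlier moves.

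Several ingredients come from earlier work. Counting the items that block other items is central to [10, 2, 17, 11]. Weighting functions are classical in bin packing [12]. The enumeration in Section 3.3 is due to Chekuri and Khanna [5]. The sampling in Section 4 follows the idea of sparsifying a constraint satisfaction problem by random sampling, as in [18].

## 3 Local Search for Instances without Small Items

In this section we prove:

**Theorem 3.1** *Let $1/\delta\ge5$ be a fixed integer. MKAR restricted to instances with all sizes at least $\delta C$ admits a deterministic $(1-4\delta,\,a+2\delta)$-approximation algorithm with $a=7/10$. If there are at most two distinct sizes, the same holds with $a=1/2$.*

We scale so that $C=1$. An *$a$-packing* is an assignment in which every bin $j$ has load at most $c(j)+a$.

### 3.1 Weightings

For a multiset $S$ of sizes, $\ell(S)$ denotes its sum.

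**Definition 3.1** *Let $D\subseteq[\delta,1]$. A function $w:D\to[1,1/\delta]$ is an* $a$-weighting *of $D$ if, for all finite multisets $S\neq\emptyset$ and $T$ of members of $D$,*

$$\ell(S)\le 1\ \text{ and }\ \ell(T)>\ell(S)-\min S+a\quad\Longrightarrow\quad w(T)\ge w(S).\tag{1}$$

In the application, $S$ will be the items waiting to enter a bin, and $T$ the items that keep all of them out.

**Lemma 3.2** *The interval $[\delta,1]$ has a $7/10$-weighting.*

**Proof:** Let $v(s)=s-d(s)$, where

$$d(s)=\begin{cases}0 & 0\le s\le 1/5,\\ (s-1/5)/3 & 1/5\le s\le 1/2,\\ 1/10 & 1/2\le s\le 7/10,\\ s-3/5 & 7/10\le s\le 1.\end{cases}$$

Both $d$ and $v$ are non-decreasing. We have $v(s)=3/5$ for $s\ge7/10$, and $v(s)\ge4s/5$ for $s\le 7/10$. The function $w=v/\delta$ maps $[\delta,1]$ into $[1,1/\delta]$, so it suffices to prove (1) for $v$.

We first show that for $0\le x\le7/10$,

$$\ell(T)\ge x\ \Longrightarrow\ v(T)\ge v(x),\tag{2}$$

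$$\ell(T)\ge 1+x\ \Longrightarrow\ v(T)\ge 3/5+v(x).\tag{3}$$

For (2), shrink the members of $T$ until $\ell(T)=x$. This does not increase $v(T)$, and it remains to show $d(T)\le d(x)$. If at most one member exceeds $1/5$, this follows from the monotonicity of $d$. Otherwise $x>2/5$ and

$$d(T)\le\frac{x-2/5}{3}\le\min\left\{\frac{x-1/5}{3},\frac1{10}\right\}=d(x).$$

For (3), suppose that some member of $T$ is at least $7/10$. It has value $3/5$, and the other members sum to at least $x$, so (2) applies to them. If there is no such member, then $v(T)\ge\frac45(1+x)\ge 3/5+x$.

Now let $S,T$ satisfy the premise of (1). Put $s=\min S$ and $R=\ell(S)-s$, so that $\ell(T)>R+7/10$. By (2), $v(T)\ge3/5$. This settles the case $|S|=1$. It also settles the case $|S|\ge2$ and $R\le3/10$, where $v(S)\le 2R\le3/5$.

In the remaining case $|S|\ge2$, so $s\le1/2$, and $x=R-3/10$ satisfies $0<x\le7/10-s$. By (3) and the monotonicity of $d$,

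$$v(T)\ge R+3/10-d(7/10-s),\qquad v(S)\le R+s-2d(s).$$

It is therefore enough to verify that

$$s-2d(s)+d(7/10-s)\le 3/10.$$

For $s\le1/5$ the left side is $s+1/10\le3/10$. For $1/5\le s\le1/2$ it is $s-\frac23(s-\frac15)+\frac13(\frac12-s)=\frac3{10}$. $\square$

**Lemma 3.3** *Every set $D\subseteq[\delta,1]$ with at most two members has a $1/2$-weighting.*

**Proof:** If all members of $D$ are at most $1/2$, the premise of (1) gives $\ell(T)>\ell(S)$, and we take $w(s)=s/\delta$. If all exceed $1/2$, then $|S|=1$ and $T\ne\emptyset$, and we take $w\equiv1$.

Otherwise $D=\{s,b\}$ with $s\le1/2<b$. Let $k$ be the least integer with $ks>1/2$. Then $ks\le1$, so $k\le1/\delta$. Set $w(s)=1$ and $w(b)=k$.

Suppose that $S$ has $\beta$ copies of $b$ and $\nu$ copies of $s$, and that $T$ has $\beta'$ and $\nu'$ copies, respectively. Note that $\beta\le1$. If $\nu=0$, then $S=\{b\}$ and $\ell(T)>1/2$. Hence $\beta'\ge1$ or $\nu'\ge k$, as required.

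If $\nu\ge1$, the premise reads

$$(\nu'-\nu+1)s>1/2+(\beta-\beta')b.$$

There are four cases.

- If $\beta'=\beta-1$, the right side exceeds $1\ge ks$, so $\nu'\ge\nu+k$.
- If $\beta'=\beta$, the right side is positive, so $\nu'\ge\nu$.
- If $\beta'=\beta+1$, the right side is at least $-1/2>-ks$, so $\nu'\ge\nu-k$.
- If $\beta'\ge\beta+2$, then $(\beta'-\beta)k\ge2k>1/s\ge\nu$.

In each case $\beta'k+\nu'\ge\beta k+\nu$. $\square$

### 3.2 Improvements of Constant Size

Two items have the same *type* if they have equal size and equal profit. Their admissible bins may differ. For an assignment $M$, let $|M|$ be the number of assigned items, and $|M|_\tau$ the number of those of type $\tau$.

A *quota vector* $q$ specifies an integer $q_\tau\ge0$ for each type. It is *feasible* if some assignment within the capacities has exactly $q_\tau$ items of each type $\tau$. Put

$$K=2/\delta,\qquad H=\delta^{-3},\qquad B=K^H.$$

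**Definition 3.2** *Let $M$ be an $a$-packing with $|M|_\tau\le q_\tau$ for all $\tau$. An* improvement *of $M$ is an $a$-packing $M'$, obtained by removing at most $B$ items and then inserting at most $B$ items, such that $|M'|>|M|$ and $|M|_\tau\le|M'|_\tau\le q_\tau$ for all $\tau$. Removed items may be inserted again.*

**Lemma 3.4** *Suppose that the set of sizes has an $a$-weighting $w$, where $a\le 1$. Let $q$ be feasible, let $N=\sum_\tau q_\tau$, and let $M$ be an $a$-packing with $|M|_\tau\le q_\tau$ for all $\tau$. If $|M|<(1-\delta)N$, then $M$ has an improvement.*

**Proof:** Let $O$ be an assignment that shows the feasibility of $q$, and let $O_j$ be its set of items in bin $j$.

Pair every item of $M$ with a distinct item of $O$ of the same type, so that an item belonging to both is paired with itself. This is possible since $|M|_\tau\le|O|_\tau$. The item of $M$ paired with $o\in O$ is the *partner* of $o$. An item of $O$ without a partner is *missing*. There are $N-|M|>\delta N$ missing items.

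To *move* $o\in O_j$ means to remove its partner, if it has one, from its bin in $M$, and to put $o$ in bin $j$. For $Y\subseteq O$, let $M[Y]$ be the result of moving all the items of $Y$. By the choice of the pairing, no item is assigned twice in $M[Y]$. The number of items of each type in $M[Y]$ lies between $|M|_\tau$ and $q_\tau$. Moreover, $|M[Y]|-|M|$ is the number of missing items in $Y$.

It thus suffices to find a set $Y$ of at most $B$ items, one of them missing, for which $M[Y]$ is an $a$-packing.

*A process of $H$ rounds.* Start with $Y_0=\emptyset$, and let $\lambda_t(j)$ be the load of bin $j$ in $M[Y_t]$. Bin $j$ is *active* in round $t$ if some $o\in O_j\setminus Y_{t-1}$ satisfies

$$\lambda_{t-1}(j)+\ell(o)\le c(j)+a.\tag{4}$$

Obtain $Y_t$ from $Y_{t-1}$ by adding one such item for every active bin.

We claim that some missing item is moved within $H$ rounds. Each item moves at most once, so in some round $t\le H$ at most $N/H$ bins are active. Fix this round. Let $S_j=O_j\setminus Y_{t-1}$. Let $T_j$ be the set of items that $M$ places in bin $j$ and that are partners of items outside $Y_{t-1}$. Then

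$$\lambda_{t-1}(j)=\ell(O_j)-\ell(S_j)+\ell(T_j).$$

Suppose that $j$ is not active and $S_j\ne\emptyset$. Then (4) fails for the smallest item of $S_j$. Since $\ell(O_j)\le c(j)\le1$, we get $\ell(S_j)\le1$ and

$$\ell(T_j)>\ell(S_j)-\min_{o\in S_j}\ell(o)+a.$$

Give each item the weight of its size. By (1), $w(S_j)\le w(T_j)$. This inequality also holds if $S_j=\emptyset$. For an active bin we use $w(S_j)\le\delta^{-2}$, which follows from $|S_j|\le1/\delta$. Therefore

$$\sum_{j\in J}\bigl(w(S_j)-w(T_j)\bigr)\le\frac NH\,\delta^{-2}=\delta N.$$

An item and its partner have equal weight, so they cancel in this sum. What remains is the total weight of the missing items outside $Y_{t-1}$. All weights are at least $1$, so there are at most $\delta N$ such items. Hence some missing item $o^*$ belongs to $Y_{t-1}$, as claimed.

*Extracting a small set of moves.* Suppose that $o\in O_j$ is moved in some round. We say that $o$ *depends* on $o'$ if $o'$ is moved in an earlier round and $M$ places the partner of $o'$ in bin $j$. Let $Y$ be the smallest set that contains $o^*$ and is closed under dependence.

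A bin of $M$ has load at most $2$, so it holds at most $K$ items. Thus each item depends on at most $K$ others. Round numbers strictly decrease along dependencies, and so

$$|Y|\le1+K+\dots+K^{H-1}\le B.$$

It remains to check the load of each bin $j$ in $M[Y]$. If $Y\cap O_j=\emptyset$, this load is at most the load in $M$. Otherwise, let $o$ be the item of $Y\cap O_j$ that is moved last, say in round $t'$. Every partner that left bin $j$ before round $t'$ also leaves it in $M[Y]$, by closure. Every item other than $o$ that enters bin $j$ in $M[Y]$ entered it before round $t'$. Hence the load is at most $\lambda_{t'-1}(j)+\ell(o)$, which is at most $c(j)+a$ by (4). $\square$

### 3.3 Approximating the Profit

Lemma 3.4 counts items. To handle profits, we enumerate the quotas and introduce the items in order of decreasing profit.

**Proof of Theorem 3.1:** Let $P$ be the largest profit of an item, so that $P\le opt\le nP$. Discard the items of profit below $\delta P/n$. Round every other profit down to the form $(\delta P/n)(1+\delta)^k$, with $k$ an integer. Round every size down to a multiple of $\delta^2$.

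Sizes remain at least $\delta$, and the number of distinct sizes does not grow. By Lemma 3.2 or Lemma 3.3, the rounded sizes have an $a$-weighting. The rounded instance has optimum $opt'\ge(1-\delta)^2opt$, and it has $h=O(\delta^{-3}\log(n/\delta))$ types. Let $p_\tau$ be the profit of type $\tau$.

Following [5], try $O(\log n)$ values of $V$, one of which satisfies $V\le opt'\le2V$. Put $\theta=\delta V/h$. For each vector of non-negative integers $(k_\tau)$ with sum at most $2h/\delta$, form the quotas

$$q_\tau=\lceil k_\tau\theta/p_\tau\rceil.$$

There are at most $2^{h+2h/\delta}$ such vectors, which is polynomial in $n$ for fixed $\delta$.

Let $O$ be an optimal solution of the rounded instance. For the correct $V$, one of the vectors is $k_\tau=\lfloor p_\tau|O|_\tau/\theta\rfloor$. Its quotas satisfy $q_\tau\le|O|_\tau$, so they are feasible, and

$$\sum_\tau p_\tau q_\tau\ge opt'-h\theta\ge(1-\delta)\,opt'.\tag{5}$$

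Let $p_1>\dots>p_g$ be the distinct rounded profits, and let $p_{g+1}=0$. We run the following procedure for every quota vector, and return the most profitable result.

```
M ← the empty assignment
For k = 1, ..., g do
    While M has an improvement that uses only items of profit at least p_k do
        Replace M by such an improvement
    End While
End For
```

A run makes at most $n$ improvements, and each is found by examining $(nm)^{O(B)}$ candidates.

Consider the run with the feasible quotas of (5). Let $N_k$ be the sum of the quotas of the types of profit at least $p_k$. Apply Lemma 3.4 to the instance formed by these types. It shows that at the end of iteration $k$, at least $(1-\delta)N_k$ items of these types are packed. This remains true afterwards, since an improvement never lowers the count of a type. The final profit is therefore at least

$$\sum_{k=1}^g(p_k-p_{k+1})(1-\delta)N_k=(1-\delta)\sum_\tau p_\tau q_\tau\ge(1-\delta)^4opt\ge(1-4\delta)\,opt.$$

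Each bin holds at most $2/\delta$ items, so restoring the original sizes adds at most $2\delta$ to its load. $\square$

## 4 An Approximation Scheme for MKAR

We now prove the main result.

**Theorem 4.1** *For every fixed $\varepsilon>0$, MKAR admits a randomized $(1-\varepsilon,\,7/10+\varepsilon)$-approximation algorithm. MKAR with at most two distinct sizes admits a randomized $(1-\varepsilon,\,1/2+\varepsilon)$-approximation algorithm.*

Let $a$ be $7/10$ or $1/2$, accordingly. It suffices to give a $(1-4\varepsilon,\,a+3\varepsilon)$-approximation algorithm when $1/\varepsilon\ge10$ is an integer. Scale so that $C=1$, and put $\sigma=\varepsilon^6$. An item is *small* if its size is at most $\varepsilon$, and *large* otherwise.

We will replace the small items by a random collection of items of size $\sigma$. Before doing so, we fractionally pack small items into an extra capacity $\varepsilon$ in each bin. The profit earned in this step will pay for the sampling error.

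### 4.1 Fractional Packings of Small Items

Let $r$ be a non-negative vector on the small items, and $u$ a non-negative vector on the bins. An *$(r,u)$-flow* sends amounts $x_{ij}\ge0$ from small items to their admissible bins, with $\sum_jx_{ij}\le r_i$ and $\sum_ix_{ij}\le u_j$. Its *value* is $\sum_{i,j}x_{ij}\,p(i)/\ell(i)$. Let $F(r,u)$ be the maximum value.

Let $\pi_1>\dots>\pi_g$ be the distinct densities $p(i)/\ell(i)$ of small items, and let $\pi_{g+1}=0$. Let $L_k$ be the set of small items of density at least $\pi_k$. Let $f_k(r,u)$ be the largest total amount that an $(r,u)$-flow can send from $L_k$.

For $X\subseteq J$, let $L_k(X)$ be the set of items of $L_k$ that have an admissible bin outside $X$. The max-flow min-cut theorem gives

$$f_k(r,u)=\min_{X\subseteq J}\{u(X)+r(L_k(X))\}.\tag{6}$$

A single flow attains all the amounts $f_k(r,u)$, and it can be found in polynomial time. To see this, admit $L_1,L_2,\dots$ in turn, and each time augment to a maximum flow along shortest paths. An augmentation never lowers the total amount sent from an item. We call the result a *greedy flow*. Summation by parts now gives

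$$F(r,u)=\sum_{k=1}^g(\pi_k-\pi_{k+1})f_k(r,u).\tag{7}$$

### 4.2 Sampling the Small Items

Let $x^0$ be a greedy flow with supplies $\ell(i)$ and with capacity $\varepsilon$ in every bin. Let $P_0$ be its value. From now on, $r$ denotes the remaining supply,

$$r_i=\ell(i)-\sum_jx^0_{ij}.$$

Independently for each small item $i$, draw $n_i$ from the binomial distribution with $1/\sigma$ trials and success probability $r_i$. Put $\hat r_i=\sigma n_i$, so that $E(\hat r_i)=r_i$. Define

$$\Delta=\max_{u\in[0,3]^J}|F(r,u)-F(\hat r,u)|.$$

**Proposition 4.2** $E(\Delta)\le2\varepsilon P_0$.

**Proof:** Let $A_k$ be the set of bins admissible for some $i\in L_k$ with $r_i>0$. Under $x^0$, each bin of $A_k$ receives the full amount $\varepsilon$ from $L_k$. Otherwise the restriction of $x^0$ to $L_k$ could be increased. By (7),

$$\varepsilon\sum_k(\pi_k-\pi_{k+1})|A_k|\le P_0.\tag{8}$$

Fix $k$, and let $\alpha=|A_k|$. By (7) and (8), it suffices to prove

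$$E\Bigl(\max_{u\in[0,3]^J}|f_k(r,u)-f_k(\hat r,u)|\Bigr)\le2\varepsilon^2\alpha.\tag{9}$$

Since $r_i=0$ implies $\hat r_i=0$, under either supply vector the items of $L_k$ send flow only to $A_k$. Thus both amounts in (9) lie in $[0,3\alpha]$, and we may assume $\alpha\ge1$. For the same reason, in (6) we may restrict $X$ to subsets of $A_k$ and cap the supply term at $3\alpha$, without changing the minimum.

Fix $X\subseteq A_k$. Let $\mu=r(L_k(X))$, $Z=\hat r(L_k(X))$ and $t=\varepsilon^2\alpha$. Call $X$ *bad* if

$$|\min\{Z,3\alpha\}-\min\{\mu,3\alpha\}|>t.$$

The variable $Z/\sigma$ is a sum of independent Bernoulli variables, with mean $\mu/\sigma$. If $\mu\le3\alpha$, the Chernoff bounds give

$$\Pr(X\text{ is bad})\le2\exp\left(-\frac{t^2}{\sigma(2\mu+t)}\right)\le2\exp\left(-\frac{\alpha}{7\varepsilon^2}\right).$$

If $\mu>3\alpha$, then $X$ is bad only when $Z<3\alpha-t$. Scaling down the success probabilities until $E(Z)=3\alpha$ can only make this event more likely. Hence the final bound holds in this case too.

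There are $2^\alpha$ sets $X$. Since $\varepsilon\le1/10$, the probability that any of them is bad is at most

$$\bigl(4e^{-1/(7\varepsilon^2)}\bigr)^\alpha\le\varepsilon^2/3.$$

If no set is bad, the maximum in (9) is at most $t$. In any case it is at most $3\alpha$. Its expectation is therefore at most $\varepsilon^2\alpha+3\alpha\cdot\varepsilon^2/3=2\varepsilon^2\alpha$. $\square$

We define the *sampled instance* as follows. Bin $j$ has capacity $c(j)+\sigma$. The large items are unchanged. Each small item $i$ is replaced by $n_i$ *chunks*. A chunk has size $\sigma$, profit $\sigma p(i)/\ell(i)$, and the admissible bins of $i$. Let $\widehat{opt}$ be the optimum of this instance.

**Lemma 4.3** $\widehat{opt}\ge opt-P_0-\Delta$.

**Proof:** Take an optimal solution of the original instance, and let $u_j$ be the capacity that its large items leave in bin $j$. Its small items have profit at most $F(\ell,u)$.

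Lowering the supplies from $\ell$ to $r$ loses a value of at most $\sum_i(\ell(i)-r_i)p(i)/\ell(i)=P_0$. Hence

$$F(\hat r,u)\ge F(\ell,u)-P_0-\Delta.$$

Round each $u_j$ up to a multiple of $\sigma$. All supplies $\hat r_i$ and all capacities are now multiples of $\sigma$. By the integrality of network flows, some flow of maximum value consists of whole chunks. These chunks fit together with the large items in the capacities $c(j)+\sigma$. $\square$

### 4.3 The Algorithm

The algorithm has four steps.

1. Compute $x^0$ and draw the sampled instance.
2. Apply Theorem 3.1 to the sampled instance, with $\delta=\sigma/2$. Keep the resulting assignment of the large items. Let $u_j$ be the total size of the chunks placed in bin $j$.
3. Compute an $(r,u)$-flow $x^1$ of maximum value.
4. Regard $x^0+x^1$ as a fractional assignment of the small items, and round it by Theorem 2.1.

**Proof of Theorem 4.1:** The sampled instance has at most $n/\sigma$ items and largest capacity $1+\sigma$. All its sizes are at least $\sigma\ge\delta(1+\sigma)$. It has no more distinct sizes than the original instance. Thus Theorem 3.1 applies, and all four steps take polynomial time for fixed $\varepsilon$.

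After Step 2, the load of bin $j$ is at most

$$c(j)+\sigma+(a+\sigma)(1+\sigma)\le c(j)+a+\varepsilon.$$

In particular, $u\in[0,3]^J$. Replacing the chunks by $x^1$ increases no load. The flow $x^0$ adds at most $\varepsilon$ to each bin. The two flows together send at most $\ell(i)$ from item $i$, so they do form a fractional assignment. Rounding it adds at most the size of one small item to each bin. The final load of bin $j$ is therefore at most $c(j)+a+3\varepsilon$.

The solution of Step 2 has profit at least $(1-2\sigma)\widehat{opt}\ge(1-4\varepsilon)\widehat{opt}$. Its chunks form an $(\hat r,u)$-flow, so their profit is at most $F(r,u)+\Delta$. This holds although $u$ depends on the sample, because $\Delta$ is a maximum over all $u$. Thus Step 3 loses at most $\Delta$. Adding $x^0$ gains $P_0$, and the rounding loses nothing. By Lemma 4.3, the final profit is at least

$$(1-4\varepsilon)(opt-P_0-\Delta)-\Delta+P_0\ \ge\ (1-4\varepsilon)\,opt+4\varepsilon P_0-2\Delta.$$

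By Proposition 4.2, its expectation is at least $(1-4\varepsilon)\,opt$. $\square$

Taking equal capacities, and using job weights as profits, we obtain:

**Corollary 4.4** *Fix $\varepsilon>0$. Suppose that we are given an instance of Restricted Assignment with job weights, and a number $T$ such that a schedule of makespan at most $T$ exists. In randomized polynomial time we can reject jobs of expected total weight at most an $\varepsilon$ fraction of the whole, and schedule the others within makespan $(17/10+\varepsilon)T$. With at most two distinct job sizes, the makespan is at most $(3/2+\varepsilon)T$.*

## 5 Overflow below $C/2$ is Not Enough

The following lower bound combines the reduction of [14] with a known gap theorem. We include the proof because it shows that the second part of Theorem 4.1 is tight.

**Theorem 5.1** *There is an $\varepsilon_0>0$ such that, unless NP = RP, MKAR has no randomized $(1-\varepsilon_0,a)$-approximation algorithm with $a<1/2$. This holds even with unit profits, sizes in $\{1,2\}$, and all capacities equal to $2$.*

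**Proof:** We reduce from the following problem.

**Maximum 3-Dimensional Matching (3DM):**

*Instance:* Disjoint sets $X,Y,Z$ of size $N$, and a set $Q\subseteq X\times Y\times Z$ of triples.

*Objective:* Find a largest set of pairwise disjoint triples (a matching).

By [13, 15], there are constants $d$ and $\gamma>0$ with the following property. Among instances in which every element lies in between $1$ and $d$ triples, it is NP-hard to distinguish those with a matching of size $N$ from those with no matching of size at least $(1-\gamma)N$.

Create a bin of capacity $2$ for each triple. For each element of $Y\cup Z$, create an item of size $1$, admissible for the triples that contain it. For each $x\in X$ lying in $d_x$ triples, create $d_x-1$ items of size $2$, admissible for those triples. There are $|Q|+N\le(d+1)N$ items, each of profit $1$. If a matching of size $N$ exists, all of them can be packed.

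Loads are integers and $aC<1$, so the algorithm's output respects the capacities. Suppose that it leaves out $u_1$ items of size $1$ and $u_2$ items of size $2$. Then $N+u_2$ bins have no item of size $2$, and together they hold $2N-u_1$ items. At least $N-u_1-u_2$ of these bins hold two items each. Their triples are pairwise disjoint on $Y\cup Z$.

For each $x\in X$, the number of these triples containing $x$ is at most one more than the number of unpacked items of $x$. Deleting at most $u_2$ triples therefore leaves a matching, of size at least $N-2(u_1+u_2)$.

Take $\varepsilon_0=\gamma/(4(d+1))$. If a matching of size $N$ exists, then $E(u_1+u_2)\le\gamma N/4$. By Markov's inequality, with probability at least $1/2$ we obtain a matching of size at least $(1-\gamma)N$. This decides the gap problem with one-sided error. $\square$

**Corollary 5.2** *Assume NP $\ne$ RP. For MKAR with at most two distinct sizes, consider the values $a$ for which a randomized $(1-\varepsilon,a)$-approximation algorithm exists for every $\varepsilon>0$. Their infimum is exactly $1/2$. For MKAR with arbitrary sizes, the infimum lies in $[1/2,\,7/10]$.*

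## 6 Conclusions

We have shown that MKAR has a randomized approximation scheme once the bins may overflow by slightly more than $7/10$ of the largest capacity. For two item sizes the exact threshold is $1/2$, unless NP = RP.

One open problem is to find the threshold for arbitrary sizes. A weighting with a smaller value of $a$ would improve Theorem 4.1 directly, and we do not claim that Lemma 3.2 is optimal. It would also be useful to remove the randomization, and to reduce the running time, whose exponent is $2^{\mathrm{poly}(1/\varepsilon)}$.

Another open problem is whether Fixed-Profit GAP has an approximation scheme when each capacity is multiplied by a constant smaller than $2$. We have not settled this, even for MKAR with widely differing capacities. The cancellation in Lemma 3.4 requires each item to carry a single weight that serves in all of its bins, and our weightings provide this only when overflow is measured on a common scale.
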